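# Exact Joint Recovery of Network Topology and Dynamics from $d+3$ Stationary Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how many stationary points are needed to recover both the topology and the dynamics parameters of a nonlinear network. For gene and opinion dynamics, Wai, Scaglione, Barzel and Leshem gave approximate guarantees for the topology, assuming known and nearly linear dynamics and a random graph structure. We prove exact joint recovery. The weights are not required to be generic, and the unknown dynamics parameters may lie anywhere outside a closed null set. In a strongly connected gene network, a gene with $d$ regulators is determined by any $d+3$ single-gene knockouts that spare it and silence no further genes. For sigmoid opinion dynamics, $d+3$ generic experiments suffice with only two stubborn agents, whatever the degree. The results hold whichever stationary points a multistable system selects, and $d+3$ cannot be lowered. The proofs rest on Ax's theorem on the transcendence of exponentials.**

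***Index Terms*—network identification, stationary points, sparse recovery, functional transcendence**

## I. Introduction

A mechanistic model of a networked system has to say who interacts with whom, and by what law. In gene regulation and opinion formation neither is known in advance. The reliable measurements are often just the states at which the system settles after a perturbation. Each such stationary point costs an experiment, so it matters how many are needed.

Wai, Scaglione, Barzel and Leshem [1] proposed to search jointly for dynamics parameters and the sparsest network consistent with the observed stationary points. Their guarantees, however, take the dynamics parameters as given, and treat the nonlinearity as an error in a linear sensing problem.

The theme of the present paper is that the nonlinearity itself makes the joint problem well posed. Different stationary points turn out to be algebraically independent functions of the dynamics parameters. A false model can therefore fit no more stationary points than it has free parameters.

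**Notation.** We write $[N]=\{1,\dots,N\}$, $e_j$ for a coordinate vector, $\|\cdot\|_0$ for the number of nonzero entries, and $\operatorname{td}$ for transcendence degree. A property is *generic* if it holds outside a relatively closed set of Lebesgue measure zero.

### A. Prior Work

One line of work treats network inference as sparse linear recovery [2]–[5]. The closest results are Theorems 1 and 2 of [1]. The first concerns random $d$-regular gene networks with $\Omega(d)$ knockouts and a correct preliminary estimate of part of the support. The second concerns opinion networks with $\Omega(d_{\max})$ randomly attached stubborn agents. Both assume known dynamics and bound the error by a multiple of the linearization error.

A second line studies generic identifiability. Path conditions are known for linear networks [6], and nonlinear networks are treated in [7], [8], where nonlinearity can weaken the excitation requirements. These works assume a known topology and access to a whole input-output map. The recent result [9] concerns stationary distributions of linear stochastic systems.

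For an analytic family with $r$ parameters, Sontag showed that $r+1$ generic experiments separate a given parameter from all those that some experiment can separate from it [10], [11]. This principle predicts our count. It does not say which networks can be separated, and it covers neither the finite menu of knockouts nor multivalued responses.

Our main tool is Ax's theorem [12]. Using it to compare linear dimension with transcendence degree follows the work of Zilber, and of Bays, Kirby and Wilkie, on generic powers [13], [14]. The last step of Proposition 2 is a standard argument in multi-experiment identifiability; see [15].

### B. Contributions and Organization

We improve both theorems of [1] as follows.

| | [1, Theorems 1 and 2] | This paper |
|---|---|---|
| Dynamics parameters | known | generic, unknown, recovered |
| Error | order of the linearization error | zero |
| Gene network | random regular | any strongly connected graph, any weights |
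| Stubborn agents | $\Omega(d_{\max})$, randomly attached | two suffice |
| Stationary points | $\Omega(d_{\max})$ | $d_i+3$ for node $i$, which is sharp |

Sections II and III describe the models and the recovery problem. Section IV proves identifiability. Section V proves the lower bounds and stability under noise.

## II. Our Model

Let $G=([N],E)$ be a directed graph with weight matrix $A\ge0$. Here $A_{ii}=0$, and $A_{ij}>0$ exactly when $(j,i)\in E$. Node $i$ has in-degree $d_i\le d_{\max}$. As in [1], it has its own parameter $\theta_i=(\gamma_i,\delta_i)\in(0,\infty)^2$. We put $\theta=(\theta_1,\dots,\theta_N)$.

**Example 1 (Gene Dynamics).** Expression levels obey
$$\dot x_i=-x_i+\sum_jA_{ij}h(x_j;\theta_i),\qquad h(x;\gamma,\delta)=\frac{x^\gamma}{1+\delta x^\gamma}.$$

**Example 2 (Opinion Dynamics).** Opinions obey
$$\dot x_i=\sum_jA_{ij}\phi(x_j-x_i;\theta_i)+u_i,\qquad \phi(r;\gamma,\delta)=\frac{(1+\delta)\,r}{\delta+e^{\gamma|r|}}.$$
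This is the sigmoid bounded confidence model of [1] with slope $\gamma$ and threshold $\tau$, written with $\delta=e^{\gamma\tau}$.

We call these cases **(a)** and **(b)**. Both involve $1/(\delta+e^{\gamma y})$, with $y=-\log x$ or $y=|r|$.

### A. Perturbation Models

**Topology Perturbations.** In case (a), experiment $k$ deletes some nodes and edges, possibly none. A gene that becomes silent counts as deleted. Let $V_k$ be the set of surviving nodes. Let $C_k$ consist of the deleted edges and the edges leaving deleted nodes. We observe any vector $x^k$ that is zero off $V_k$, positive on $V_k$, and satisfies
$$x_i^k=\sum_{j:(j,i)\in E\setminus C_k}A_{ij}h(x_j^k;\theta_i),\qquad i\in V_k.\tag{1}$$
The experiment is *valid for $i$* if $i\in V_k$ and no edge from a surviving node into $i$ is deleted.

Suppose all $\gamma_l<1$ and each surviving node keeps an incoming edge. Then (1) is a sup-norm contraction in the variables $\log x_j$, with constant $\max_l\gamma_l$. In that case $x^k$ exists, is unique, and is continuous in $\theta$. Our theorems do not require uniqueness.

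**Dynamics Perturbations.** In case (b), there are $S$ stubborn agents with opinions $z^k\in\mathbb R^S$ in experiment $k$. They generate the control signal
$$u_i^k=\sum_sB_{is}\phi(z_s^k-x_i^k;\theta_i),\qquad B\ge0.$$
We regard them as nodes $N+1,\dots,N+S$, and put $x^k_{N+s}=z_s^k$ and $W=[A\ B]$. Agent $i$ has $\ell_i$ stubborn in-neighbors. We observe any one stationary point for each column of $Z=(z^1,\dots,z^m)$.

## III. Joint Topology and Dynamics Recovery Problem

The sparsest-fit problem [1, Eq. (18)] separates into one problem per node. A *candidate* for node $i$ is a vector $\tilde a\ge0$ with $\tilde a_i=0$, together with $\tilde\theta=(\tilde\gamma,\tilde\delta)\in(0,\infty)\times[0,\infty)$. We minimize $\|\tilde a\|_0$ subject to one of the following systems, for $k=1,\dots,m$:
$$\sum_{j\le N}\tilde a_jh(x_j^k;\tilde\theta)=x_i^k,\tag{P1}$$
$$\sum_{j\le N}\tilde a_j\phi(x_j^k-x_i^k;\tilde\theta)=-u_i^k,\tag{P2}$$
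$$\sum_{j\le N+S}\tilde a_j\phi(x_j^k-x_i^k;\tilde\theta)=0,\qquad\|\tilde a\|_1=1.\tag{P3}$$

Problem (P1) uses experiments valid for $i$. Problem (P2) takes the control signal as known, as in [1], and we consider it only when $d_i,\ell_i\ge1$. In both, the *true candidate* is the $i$th row of $A$ together with $\theta_i$.

Problem (P3) uses only the opinions and also recovers the links from stubborn agents. Its true candidate is the normalized $i$th row of $W$ together with $\theta_i$.

The *order* of a candidate is its number of free real parameters once its support is fixed. This is $\|\tilde a\|_0+2$ in (P1) and (P2), and $\|\tilde a\|_0+1$ in (P3). The true order $p_i$ is thus $d_i+2$ or $d_i+\ell_i+1$, respectively.

## IV. Identifiability of the Topology and the Dynamics

For case (a), we impose the following condition.

**Assumption 1.** *The graph $G$ is strongly connected, the sets $C_k$ are pairwise disjoint, and the vectors $x^k$ are pairwise distinct.*

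The last two requirements hold automatically for deletions of distinct single genes.

**Theorem 1.** *Fix any $A$. For generic $\theta$, the following holds for all data satisfying Assumption 1 and every node $i$. If a candidate of order less than $m$ satisfies (P1) in $m$ experiments valid for $i$, it is the true candidate. In particular, if $m\ge d_i+3$, the true weights and the true $\theta_i$ form the unique optimal solution.*

The exceptional set depends only on $A$, so the experiments may be chosen adversarially. For case (b), we impose the following condition.

**Assumption 2.** *Every agent $i\in[N]$ satisfies both of the following.*

*(i) For each node $n\ne i$, some directed path from a stubborn agent to $i$ avoids $n$.*

*(ii) Either $\ell_i\ge3$; or $\ell_i=2$ and the two stubborn weights differ; or no nonzero entry in row $i$ of $W$ is a sum of one or more other entries of that row.*

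**Theorem 2.** *Fix $m$ and any $W$ satisfying Assumption 2. For generic $(\theta,Z)$, the following holds for every choice of stationary points and every agent $i$. If a candidate of order less than $m$ satisfies (P2), or (P3), it is the true candidate. In particular, the true candidate is the unique optimal solution of (P2) if $m\ge d_i+3$, and of (P3) if $m\ge d_i+\ell_i+2$.*

**Corollary 1.** *For generic parameters, each of the following data sets determines $(A,\theta)$ on a strongly connected graph.*

1. *The unperturbed stationary point of a gene network and those of any $d_{\max}+3$ single-gene deletions.*
2. *The stationary points of $d+5$ deletions of single edges with distinct heads, where the edges are unknown and $d\ge d_{\max}$ is a known bound.*
3. *The opinions and control signals in $d_{\max}+3$ experiments, if every agent has at least three stubborn in-neighbors, or two with different weights.*

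*Proof.* In 1), each gene has at least $d_{\max}+3$ valid experiments. In 2), at most one experiment is invalid for $i$, so the true candidate fits all but at most one. Any $d$-sparse candidate with that property fits $d+3$ valid experiments and is therefore true. In 3), Assumption 2 holds. ∎

Part 1 covers random $d$-regular graphs with $d\ge3$, which are connected with high probability [16]. Part 3 covers every realization of the random attachment in [1, Theorem 2] with $\ell\ge3$, and it allows $S=2$.

**Remark 1.** Nonlinearity is essential for $S=2$. If $\phi(r)=r$, the differences $x_j^k-x_i^k$ are fixed linear functions of $z^k$ that vanish on constant vectors. Then (P2) has rank at most $S-1$, and recovery requires $S>d_i$.

Neither part of Assumption 2 can be dropped. If one node separates $i$ from the stubborn agents that influence it, the maximum principle makes $i$ agree with its in-neighbors, and $\theta_i$ is invisible. An agent with just two equally weighted in-neighbors can rest at their midpoint for every $\theta_i$.

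**Roadmap of Analysis.** Step 1 turns a failure of either theorem into an analytic family of false candidates. Step 2 shows that the data in such a family are algebraically independent, so that in two experiments the candidate's equation holds as a formal identity. Step 3 differentiates that identity and finds that the candidate is true.

### A. Step 1: Reduction to Analytic Families

**Lemma 1.** *Let $\mathcal S\subset\mathbb R^n\times\mathbb R^{n'}$ be given by a finite Boolean combination of equations and inequalities built from real constants, arithmetic operations, $\exp$ and $\log$. Either the closure of its projection to $\mathbb R^n$ is null, or $\mathcal S$ contains the graph of an analytic map on an open ball.*

*Proof.* The real exponential field is o-minimal [17]. Hence the projection either contains a ball or has a closure of dimension less than $n$. In the former case it has a definable section [18, Chs. 4 and 6], which is analytic on a dense open set [19]. ∎

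Suppose that one of the theorems fails. In Theorem 1, a false candidate of order $p<m$ also fits $p+1\le N+2$ of the experiments. So only finitely many choices of node, deletion pattern and support need to be considered.

For one such choice, Lemma 1 gives a ball $\Omega$ on which the data and an everywhere false candidate of order $p<m$ are analytic functions. The coordinates on $\Omega$ are $\theta$ in case (a) and $(\theta,Z)$ in case (b). After shrinking $\Omega$, each difference $x_j^k-x_l^k$ is identically zero or has constant sign. If $\tilde a=0$, which is possible only in (P2), then $\tilde\theta$ plays no role and we set $\tilde\theta=\theta_i$.

From now on, all quantities belong to the fraction field $\mathbb M$ of the analytic functions on $\Omega$. Let $\mathbb L$ be the subfield generated over $\mathbb R$ by the coordinates.

**Lemma 2.** *If analytic functions $f_1,\dots,f_M$ on $\Omega$ are $\mathbb Q$-linearly independent modulo constants, then $\operatorname{td}_{\mathbb L}\mathbb L(f,e^f)\ge M$.*

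*Proof.* Under this hypothesis, Ax's theorem [12, Theorem 3] states that
$$\operatorname{td}_{\mathbb R}\mathbb R(f,e^f)\ge M+\operatorname{rank}(\text{Jacobian of }f).$$
Append $M'$ coordinates to $f$ to obtain a basis, modulo constants, of the $\mathbb Q$-span of $f$ and all the coordinates. The new Jacobian has rank $\dim\Omega$, so the lower bound is $M+M'+\dim\Omega$. Discard the $M'$ new exponentials and pass to the base field $\mathbb L$. ∎

In case (b), we attach to a stationary point $x$ the operator
$$(\Delta f)_l=\sum_j\omega_{lj}(f_j-f_l),\qquad\omega_{lj}=\frac{W_{lj}}{\delta_l+e^{\gamma_l|x_j-x_l|}},\qquad l\in[N].\tag{2}$$
Stationarity means $\Delta x=0$. The associated random walk moves from $l$ to $j$ with probability proportional to $\omega_{lj}$ and stops at stubborn agents. It stops almost surely by Assumption 2(i). Hence a vector $f$ is determined by $\Delta f$ and its stubborn entries.

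### B. Step 2: Independence of the Experiments

Define
$$v^k=(-\log x_j^k)_{j\in V_k}\ \text{ in case (a)},\qquad v^k=(x_j^k)_{j\le N+S}\ \text{ in case (b)}.$$
Let $v$ list the entries of all the $v^k$. Let $\xi^k$ list the functions $e^{\gamma_lv_j^k}$ for all $l\in[N]$ and all $j$, followed by $v^k$ in case (a) and by $z^k$ in case (b). By (1) and (2), the entries of $x^k$ and $v^k$ lie in $\mathbb R(\theta,\xi^k)$.

**Proposition 1.** *Under Assumption 1 or 2, the entries of $(\xi^1,\dots,\xi^m)$ are algebraically independent over $\mathbb R(\theta)$. So are the entries of $v$.*

The proof is in Appendices A and B.

Let $\Gamma$ be the $\mathbb Q$-span of $1,\gamma_1,\dots,\gamma_N$ in case (a), and of $\gamma_1,\dots,\gamma_N$ in case (b). Let $\pi$ list the $p-1$ free parameters of the candidate other than $\tilde\gamma$. Call experiment $k$ *free* if $\xi^k$ is algebraically independent over $\mathbb R(\theta,\pi)$.

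**Proposition 2.** *We have $\tilde\gamma\in\Gamma$, and at least two experiments are free.*

*Proof.* For the first claim we may assume $\tilde a\ne0$. Put $\mathbb F=\mathbb R(\theta,\xi^1,\dots,\xi^m)$. Let $\mathcal X\subset\mathbb F$ be the $\mathbb Q$-span of the products of elements of $\Gamma$ with entries of $v$. Exponentials of elements of $\mathcal X$ are algebraic over $\mathbb F$. By Proposition 1,
$$\mathcal X\cap\mathbb R=0,\qquad\operatorname{td}_{\mathbb L}\mathbb F=\dim\mathcal X.$$

For $j\ne i$, put $y_j^k=v_j^k$ in case (a), where $j\in V_k$, and $y_j^k=|x_j^k-x_i^k|$ in case (b). These are linearly independent linear forms in $v$ with rational coefficients. Let $\mathcal Y$ be the $\mathbb Q$-span of those with $\tilde a_j\neq0$, and set
$$\mathcal Y_0=\{y\in\mathcal Y:\tilde\gamma y\in\mathcal X+\mathbb R\}.$$

Each of the $m$ equations of the candidate contains a nonzero term involving some $e^{\tilde\gamma y_j^k}$. It therefore expresses this exponential rationally through $\mathbb F(\pi)$ and the other such exponentials of the same experiment. Let $\epsilon=0$ if $\tilde\gamma\in\mathbb F$, and $\epsilon=1$ otherwise. The space $\mathcal X+\tilde\gamma\mathcal Y$ and its exponentials then have transcendence degree over $\mathbb L$ at most
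$$\dim\mathcal X+(p-1)+\epsilon+\dim\mathcal Y-m.$$
By Lemma 2, this degree is at least $\dim\mathcal X+\dim\mathcal Y-\dim\mathcal Y_0$. Hence
$$\dim\mathcal Y_0\ge m-p+1-\epsilon\ge2-\epsilon.$$
In particular $\mathcal Y_0\ne0$. This forces $\tilde\gamma\in\mathbb F$, so $\dim\mathcal Y_0\ge2$.

Take independent $y,y'\in\mathcal Y_0$. Then $f=\tilde\gamma y$ and $f'=\tilde\gamma y'$ are affine polynomials in $v$ whose linear coefficients lie in $\Gamma$. They satisfy $fy'=f'y$ in the polynomial ring $\mathbb R(\theta)[v]$. The prime $y$ does not divide $y'$, so it divides $f$. Thus $\tilde\gamma\in\mathbb R(\theta)$, and comparing one coefficient in $f=\tilde\gamma y$ gives $\tilde\gamma\in\Gamma$.

For the second claim, let $t_k$ be the transcendence degree of $\pi$ over $\mathbb R(\theta,\xi^1,\dots,\xi^k)$. We have $m-2\ge t_0\ge\dots\ge t_m\ge0$. So $t_k=t_{k-1}$ for at least two values of $k$. By Proposition 1 and additivity of transcendence degree, each such $\xi^k$ is algebraically independent over $\mathbb R(\theta,\xi^1,\dots,\xi^{k-1},\pi)$. ∎

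### C. Step 3: Concluding the Proofs

Fix a free experiment and omit its index. Write
$$\tilde\gamma=q_0+\sum_lq_l\gamma_l,\qquad F_{lj}=e^{\gamma_ly_j},\qquad G_j=e^{\tilde\gamma y_j}.$$
The $q_l$ are rational, and $q_0=0$ in case (b). In case (a) we also allow $j=i$, with $y_i=v_i$.

Choose a $\mathbb Q$-linear functional $\lambda_j$ on the span of this experiment's $v$ that equals $1$ on $y_j$ and $0$ on the other $y_n$. By freeness, there is a derivation $\partial_{lj}$ of $\mathbb R(\theta,\pi,\xi)$ that multiplies each $e^{\gamma_lv_n}$ by $\lambda_j(v_n)$, and kills $\mathbb R(\theta,\pi)$ and the remaining entries of $\xi$. It extends uniquely to algebraic elements such as the $G_n$.

Thus $\partial_{lj}F_{lj}=F_{lj}$, and $\partial_{lj}$ kills every other $F_{l'j'}$. These are formal derivations, not derivatives along $\Omega$. We abbreviate $F_j=F_{ij}$ and $\partial_j=\partial_{ij}$.

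**Lemma 3.** *Suppose that $q_0=0$ and $q_i>0$, and that for some $j$,*
$$\frac{G_j}{(\tilde\delta+G_j)^2}=c\,\frac{F_j}{(\delta_i+F_j)^2},\qquad\partial_jc=0.$$
*Then $\tilde\theta=\theta_i$.*

*Proof.* Put $t=(\delta_i-F_j)/(\delta_i+F_j)$ and $\tilde t=(\tilde\delta-G_j)/(\tilde\delta+G_j)$. Logarithmic differentiation by $\partial_j$ gives $q_i\tilde t=t$. Differentiating again gives $q_i^2(1-\tilde t^2)=1-t^2$. Hence $q_i=1$ and $\tilde t=t$, that is, $\delta_iG_j=\tilde\delta F_j$. Applying $\partial_{lj}$ with $l\ne i$ gives $q_l=0$. So $\tilde\gamma=\gamma_i$, and then $\tilde\delta=\delta_i$. ∎

**Proof of Theorem 1.** With sums over surviving nodes, (P1) reads
$$\sum_j\frac{\tilde a_j}{\tilde\delta+G_j}=\sum_j\frac{A_{ij}}{\delta_i+F_j},\qquad G_j=x_j^{-q_0}\prod_lF_{lj}^{q_l}.\tag{3}$$
By (1), $\partial_{lj}x_n\ne0$ exactly when $n=l$ and $(j,l)$ is a surviving edge.

Choose a surviving $l$ with $\tilde a_l>0$, so that $l\ne i$. There are no self-loops, so $\partial_{ll}$ kills all the $x_n$. Applying it to (3) gives $q_l=0$. Next choose a surviving edge $(j,l)$, which exists because $x_l>0$. The derivation $\partial_{lj}$ now acts on (3) only through the factor $x_l^{-q_0}$ of $G_l$. Hence $q_0=0$.

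Applying $\partial_j$ to (3) gives, for every surviving $j$,
$$\frac{\tilde a_jq_iG_j}{(\tilde\delta+G_j)^2}=\frac{A_{ij}F_j}{(\delta_i+F_j)^2}.\tag{4}$$
For a surviving in-neighbor $j$ of $i$, this shows $q_i>0$, and Lemma 3 gives $\tilde\theta=\theta_i$. Then (4) gives $\tilde a_j=A_{ij}$ for every surviving $j$.

By Assumption 1, no node is deleted twice. Every node therefore survives in one of the two free experiments. So the candidate is true, a contradiction. ∎

**Proof of Theorem 2.** Put $r_j=x_j-x_i$, which is nonzero for $j\ne i$ by Proposition 1. The true equation and the candidate's equation have the forms
$$\sum_{j\ne i}\frac{W_{ij}r_j}{\delta_i+F_j}=0,\qquad\sum_{j\ne i}\frac{c_jr_j}{\delta_j'+G_j'}=0,\qquad\partial_jG_j'=q_j'G_j'.\tag{5}$$
Here $(c_j,\delta_j',G_j',q_j')=((1+\tilde\delta)\tilde a_j,\tilde\delta,G_j,q_i)$. The exception is a stubborn $j$ in (P2), for which this tuple is $((1+\delta_i)W_{ij},\delta_i,F_j,1)$.

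The derivation $\partial_j$ kills $z$ and all $\omega_{ln}$ with $l\ne i$. So $\partial_jx$ vanishes at stubborn nodes, and $\Delta(\partial_jx)$ vanishes off $i$. It follows that
$$\partial_jx_n=\eta_n\,\partial_jx_i,$$
where $\eta_n$ is the probability that the walk from $n$ visits $i$. Assumption 2(i) gives $\eta_n<1$ for $n\ne i$. Differentiating (5) yields
$$D\,\partial_jx_i=-\frac{W_{ij}r_jF_j}{(\delta_i+F_j)^2},\qquad D'\,\partial_jx_i=-\frac{c_jq_j'r_jG_j'}{(\delta_j'+G_j')^2},\tag{6}$$
where
$$D=\sum_{n\ne i}\frac{W_{in}(1-\eta_n)}{\delta_i+F_n}>0,\qquad D'=\sum_{n\ne i}\frac{c_n(1-\eta_n)}{\delta_n'+G_n'}>0.$$
With $\rho=D'/D>0$, we obtain
$$\frac{c_jq_j'G_j'}{(\delta_j'+G_j')^2}=\rho\,\frac{W_{ij}F_j}{(\delta_i+F_j)^2},\qquad j\ne i.\tag{7}$$

For an in-neighbor $j$, equation (7) shows that $\partial_n\rho=0$ for all $n\ne j$. Assumption 2(i) provides at least two in-neighbors, so every $\partial_n$ kills $\rho$.

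Now take an in-neighbor $j$, non-stubborn in the case of (P2). Then (7) gives $q_i>0$, and Lemma 3 gives $\tilde\theta=\theta_i$. Consequently $c_j=\rho W_{ij}$ for all $j$. In (P2), a stubborn in-neighbor fixes $\rho=1+\delta_i$. In (P3), the normalization fixes $\rho$. In both cases the candidate is true, a contradiction. ∎

## V. Sharpness and Stability

We first record the rank of the equations. The proof is in Appendix C.

**Proposition 3.** *In the setting of Theorem 1 or 2, the following holds generically. Any set of at most $p_i$ equations of node $i$ has linearly independent gradients at the true candidate, with respect to its $p_i$ free parameters.*

**Theorem 3.** *In the same settings, the following hold.*

1. *Generically, if $m<p_i$, a continuum of candidates with the true support fits the data.*
2. *For each of (P1)–(P3) and each $d_i\ge1$, there are a network and a nonempty open set of parameters on which $m=p_i$ stationary points are fitted by a candidate of order $p_i$ with a wrong support.*
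3. *Let $m>p_i$ and let the parameters be generic. Fix the data and a compact set $\mathcal C$ of candidates of order at most $p_i$. Perturb the data by at most $\varepsilon$, keeping deleted genes at zero. As $\varepsilon\to0$, every candidate in $\mathcal C$ with residual at most $\varepsilon$ is within $O(\varepsilon)$ of the true one.*

Thus, in (P1) and (P2), $d_i+1$ stationary points generically fail on every network, $d_i+2$ can give the wrong topology, and $d_i+3$ suffice.

*Proof.* Part 1 follows from Proposition 3 and the implicit function theorem.

For part 2 in case (a), start with the complete digraph on $d_i+5$ nodes and keep only $d_i$ of the edges into $i$. Let $j$ be an in-neighbor of $i$. Use $d_i+2$ single-gene deletions that spare $i$ and $j$, and take a generic $\theta$ with all $\gamma_l<1$. Add a copy $j'$ of $j$ with the same incoming weights. For some $l\ne i,j$, move half the weight of $(j,l)$ to $(j',l)$. Assumption 1 still holds, and the stationary points are continuous in the parameters by Section II-A.

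In case (b), take any network satisfying Assumption 2 with the given $d_i$ and with $\ell_i\ge1$. Take generic parameters with $Z$ so small that each $\phi(\cdot;\theta_l)$ has positive derivative on the range of opinion differences. Stationary points exist by Brouwer's theorem. Add a copy $j'$ of a non-stubborn in-neighbor $j$ of $i$, with no outgoing edges. Assumption 2 still holds. The Jacobian of the stationary equations is the Laplacian of an absorbing walk, so it is nonsingular and the stationary points persist under small changes of parameters.

In both cases, when $\theta_{j'}=\theta_j$, the old data extended by $x_{j'}=x_j$ are stationary. The candidate that uses $j'$ in place of $j$ then solves its $p_i$ equations, with nonsingular Jacobian by Proposition 3. By the implicit function theorem, a solution with that support exists for all nearby parameters.

For part 3, the residual is locally Lipschitz in the data, uniformly on $\mathcal C$. So the residual on the exact data is $O(\varepsilon)$. By Theorems 1 and 2, the exact residual vanishes only at the true candidate. Nearby candidates in $\mathcal C$ have the true support, where the Jacobian is injective by Proposition 3. By compactness, the exact residual on $\mathcal C$ is at least a constant times the distance to the true candidate. ∎

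## VI. Conclusions

For the gene and sigmoid opinion models of [1], the sparsest fit recovers the topology, the weights and the dynamics parameters exactly. It needs one more stationary point than a node has unknowns, and this count is sharp.

The results have three limits. They make no claim on the exceptional set, which may contain identical or integer exponents. The constant in Theorem 3(3) depends on the instance, as it must, since the copied node can be arbitrarily similar to the original. Finally, the guarantees concern $\ell_0$ minimization, as do those of [1], and not its $\ell_1$ relaxation.

## Appendix A: Proof of Proposition 1 for Gene Dynamics

The following notation is also used in Appendix B. Let $\mathcal V$ be the $\mathbb Q$-span of the entries $v_a$ of $v$, where $a=(j,k)$. Put $\mathcal U=\sum_l\gamma_l\mathcal V$. Choose $g_1,\dots,g_M\in\mathcal U$ representing a basis of the free abelian group generated by the $\gamma_lv_a$ modulo constants. Each $e^{\gamma_lv_a}$ is then a positive constant times a Laurent monomial in the $e^{g_\nu}$. Put $\mathbb E=\mathbb R(e^g)$.

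**Lemma 4.** *Let $f_b=c_bt^{\mu_b}$, with $c_b>0$ and $\mu_1<\dots<\mu_n$. Let $\alpha^k\in\mathbb R_{\ge0}^n$ be finitely many nonzero, pairwise nonproportional vectors, and put*
$$R_k(\delta,t)=\sum_b\frac{\alpha_b^k}{\delta+f_b}.$$
*Then no nontrivial product of integer powers of the $R_k$ is constant.*

*Proof.* Suppose one is. We may assume that every $R_k$ occurs in it and that some $\alpha_n^k>0$.

Suppose that $\alpha^k$ has $\alpha_n^k>0$ and another positive entry. For a small fixed $\epsilon>0$ and all large $t$, the function $R_k$ is negative at $\delta=-\epsilon f_n$. It tends to $+\infty$ as $\delta\downarrow-f_n$. So it has a zero $-\zeta$ with $\epsilon f_n<\zeta<f_n$. No factor has a pole there, so another factor $R_l$ also vanishes there. Fix $l$ along a sequence $t\to\infty$.

The vector $\beta=\alpha_n^k\alpha^l-\alpha_n^l\alpha^k$ is nonzero, has $\beta_n=0$, and satisfies
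$$0=\sum_{b<n}\frac{\beta_b\zeta}{\zeta-f_b}=\sum_{b<n}\beta_b+\sum_{b<n}\frac{\beta_bf_b}{\zeta-f_b}.$$
The last sum tends to zero, so $\sum_b\beta_b=0$, and hence the last sum equals zero. But it is asymptotic to its last nonzero term, a contradiction.

Therefore exactly one $\alpha^k$ has $\alpha_n^k>0$, and it is a multiple of $e_n$. For large $t$, its factor has a pole at $\delta=-f_n$, where all other factors are finite and negative. This is again a contradiction. ∎

*Step A1: a first application of Ax's theorem.* Let $b$ be a basis of $\mathcal V_0=\mathcal V\cap(\mathcal U+\mathbb R)$. Extend it by a list $c$ to a basis of $\mathcal V$. By the definition of $\mathcal V_0$,
$$b=Q(\gamma)b+Q'(\gamma)c+\text{const},$$
where the entries of $Q,Q'$ are linear forms in $\gamma$. The polynomial $\det(I-Q(\gamma))$ equals $1$ at the origin, so it is nonzero. Thus $\mathcal V$ and $\mathcal U$ lie in $\mathbb R(\theta,c)$.

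By (1), $x_j^k\in\mathbb E(\delta_j)$, so the entries of $e^c$ are algebraic over $\mathbb E(\delta)$. The list $(g,c)$ is $\mathbb Q$-linearly independent modulo constants. Lemma 2 therefore shows that
$$(c,e^g)\ \text{ is algebraically independent over }\mathbb R(\theta).\tag{8}$$
In particular, the $\delta_j$ are independent variables over $\mathbb E$.

*Step A2: relations split by node.* Suppose that
$$\prod_{j,k}(x_j^k)^{n_{jk}}\in\mathbb E,\qquad n_{jk}\in\mathbb Z.\tag{9}$$
Only the factor $\prod_k(x_j^k)^{n_{jk}}$ can involve $\delta_j$, so this factor lies in $\mathbb E$. As a rational function of $\delta_j$, each $\delta_jx_j^k$ takes a positive real value at infinity. The factor is therefore a positive real constant. In particular, $\mathcal V_0\subset\mathbb R$.

It follows that $\gamma_j(v_a-v_{a'})$ is nonconstant whenever $v_a\ne v_{a'}$. Otherwise $v_a-v_{a'}$ would be a real affine form in $c$ that lies in $\mathbb R(\theta)$. By (8) it would be a nonzero real number, which would make $\gamma_j$ constant.

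Fix $j$, and let $f_1,\dots,f_n$ be the distinct functions among the $e^{\gamma_jv_a}$. We have just shown that they are monomials with distinct exponent vectors. Equation (1) is the partial fraction expansion
$$x_j^k=\sum_b\frac{\alpha_b^k}{\delta_j+f_b},\qquad0\ne\alpha^k\in\mathbb R_{\ge0}^n.\tag{10}$$

*Step A3: the vectors $\alpha^k$ are not proportional.* Levels at different nodes are different functions, because they depend on different $\delta_j$. Suppose that $\alpha^k$ and $\alpha^{k'}$ are proportional at node $j$, with $k\ne k'$. Then the same edges $(l,j)$ survive in both experiments, and $x_l^k=x_l^{k'}$ for each of them.

Since $C_k\cap C_{k'}=\emptyset$, these are all the edges into $j$. By uniqueness of (10), the two coefficient vectors at each in-neighbor $l$ coincide as well. Repeating the argument and using strong connectivity gives $x^k=x^{k'}$, contrary to Assumption 1.

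*Step A4: conclusion.* Substitute integer powers of $t$ for the variables $e^{g_\nu}$, chosen so that the $f_b$ receive distinct exponents. Lemma 4, applied to each constant factor from Step A2, shows that (9) forces all $n_{jk}=0$.

Hence the $v_a$ are $\mathbb Q$-linearly independent and $\mathcal V_0=0$, so we may take $c=v$. By (8), $v$ is algebraically independent over $\mathbb R(\theta)$. The $\gamma_lv_a$ are then independent modulo constants, so we may take them as $g$. Now (8) is the assertion. ∎

## Appendix B: Proof of Proposition 1 for Opinion Dynamics

*Step B1: a first application of Ax's theorem.* Solving $\Delta x^k=0$ gives
$$x^k=H^kz^k,\qquad H^k\text{ a matrix over }\mathbb E(\delta).\tag{11}$$
Thus $\mathcal U\subset\mathbb L(e^g)$. By Lemma 2, the list $(\gamma,\delta,Z,e^g)$ is algebraically independent over $\mathbb R$. Partial derivatives below are formal derivatives in these variables.

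*Step B2: no linear relation within one experiment.* Fix $k$ and omit it. Let $J$ be the set of $l\in[N]$ with $\partial x/\partial\delta_l\ne0$. Let $T$ consist of $J$ and the stubborn nodes. Let $\Phi(j)$ be the probability vector of the first node of $T$ visited by the walk from $j$, so that $\Phi(n)=e_n$ for $n\in T$.

The vector $\partial x/\partial z_s$ is killed by $\Delta$ and has stubborn entries $e_s$. For $l\in J$, the vector $\partial x/\partial\delta_l$ has zero stubborn entries, and $\Delta$ maps it to a nonzero multiple of $e_l$. These vectors therefore span all $f$ for which $\Delta f$ is supported on $J$. This includes each coordinate of $\Phi$. Consequently, *every real linear relation among the $x_j$ also holds among the $\Phi(j)$.*

For $n\in T$ and $j\ne n$, Assumption 2(i) gives $\Phi(j)\ne e_n$. Hence $x_j\ne x_n$.

Suppose that $J\ne[N]$. Then some agent $l\notin T$ has an in-neighbor $n\in T$. In the equation
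$$\sum_j\frac{W_{lj}(x_j-x_l)}{\delta_l+e^{\gamma_l|x_j-x_l|}}=0,$$
the variable $\delta_l$ occurs only where it is displayed. By uniqueness of partial fractions, the total weight of in-neighbors holding any opinion equals the total weight at its mirror image about $x_l$. Only $n$ holds the opinion $x_n$, and $x_n\ne x_l$. So $W_{ln}$ is a sum of other entries of row $l$.

Similarly, each stubborn in-neighbor $s$ of $l$ has a mirror node $j$, with $x_j+x_s=2x_l$. Then $\Phi(j)+e_s=2\Phi(l)$, so the $s$-coordinate of $\Phi(l)$ is at least $1/2$. Hence $\ell_l\le2$.

If there are two stubborn in-neighbors $s,s'$, then $\Phi(l)=(e_s+e_{s'})/2$. Every mirror $j$ of $s$ then has $\Phi(j)=e_{s'}$, so $j=s'$ and $W_{ls}=W_{ls'}$.

All three alternatives of Assumption 2(ii) fail at $l$, a contradiction. Therefore $J=[N]$ and $\Phi(j)=e_j$ for all $j$. The entries of $x$ are thus linearly independent over $\mathbb R$.

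*Step B3: conclusion.* By (11), a real linear relation among the entries of $v$ splits into one relation per experiment, so it is trivial. Moreover, $\mathcal V\subset\mathbb E(\delta,Z)$, and the $\gamma_l$ are algebraically independent over this field. The $\gamma_lv_a$ are therefore independent modulo constants. Taking them as $g$ in Step B1 proves the assertion about the $\xi^k$.

For each experiment $k$ and agent $l$, choose an in-neighbor $j$ of $l$. Choose a $\mathbb Q$-linear functional $\lambda$ with $\lambda(|x_j^k-x_l^k|)=1$ and $\lambda(x_n^k-x_l^k)=0$ for $n\ne j$. Let $\partial$ be the derivation over $\mathbb R(\theta)$ that multiplies each $e^{\gamma_lx_n^k}$ by $\lambda(x_n^k)$ and kills the other entries of $\xi^1,\dots,\xi^m$.

Then $\Delta(\partial x^k)$ is a nonzero multiple of $e_l$, and $\partial$ kills $Z$ and the other experiments. Together with the $\partial/\partial z_s^k$, these derivations give a nonsingular Jacobian matrix for $v$. By the Jacobian criterion, $v$ is algebraically independent over $\mathbb R(\theta)$. ∎

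## Appendix C: Proof of Proposition 3

Suppose the claim fails. Lemma 1 gives analytic data for which a minimal set of gradients, indexed by $1,\dots,m$ with $m\le p_i$, is dependent over $\mathbb M$. The common kernel of the first $m-1$ gradients has dimension $p_i-m+1\ge1$, and the last gradient annihilates it. It has a basis over $\mathbb B=\mathbb R(\theta,\xi^1,\dots,\xi^{m-1})$.

By Proposition 1, the derivations of Section IV-C for experiment $m$ can be taken to kill $\mathbb B$. Write $\delta=\delta_i$, and write $w_j$ for the true weights. Take a basis vector of the kernel, with components $\alpha_j,\beta,\kappa$ along the weights, $\tilde\delta$ and $\tilde\gamma$. Put
$$\psi_j=\frac{\alpha_j}{\delta+F_j}-w_j\frac{\beta+\kappa y_jF_j}{(\delta+F_j)^2},\qquad R_j=\frac{\alpha_j}{w_j}-\kappa y_j+\frac{2(\delta\kappa y_j-\beta)}{\delta+F_j}.$$
With $y_j$ held fixed, $F_j\,\partial\psi_j/\partial F_j=-R_jw_jF_j/(\delta+F_j)^2$.

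*Case (a).* The last gradient gives $\sum_j\psi_j=0$, summed over surviving in-neighbors. Applying $\partial_j$ gives $R_j=0$. Since $y_j$ and $F_j$ are algebraically independent over $\mathbb B$, we get $\alpha_j=\beta=\kappa=0$.

The kernel is thus supported on the $d'\le d_i$ in-neighbors deleted in experiment $m$. These survive in all earlier experiments. The corresponding $(m-1)\times d'$ block of the gradient matrix has algebraically independent entries. The kernel therefore has dimension at most $\max(0,d'-m+1)<p_i-m+1$, a contradiction.

*Case (b).* Absorb the derivative of the factor $1+\tilde\delta$ by replacing $\alpha_j$ with $\alpha_j+\beta w_j/(1+\delta)$. Let $\chi_j=0$ for stubborn $j$ in (P2), where we also set $\psi_j=R_j=0$. Let $\chi_j=1$ otherwise. The last gradient gives $\sum_jr_j\psi_j=0$.

For two in-neighbors $j,n$, define
$$\partial=\frac{(\delta+F_j)^2}{w_jr_jF_j}\,\partial_j-\frac{(\delta+F_n)^2}{w_nr_nF_n}\,\partial_n.$$
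By (6), this derivation kills $x_i$, and hence all of $x$. Applying it once gives $R_j=R_n$. Applying it again gives
$$\chi_j\frac{\delta\kappa|r_j|-\beta}{w_jr_j}+\chi_n\frac{\delta\kappa|r_n|-\beta}{w_nr_n}=0.$$
By Proposition 1, $r_j$ and $r_n$ are algebraically independent over $\mathbb B$. Taking $\chi_j=1$, we obtain $\beta=0$ and
$$\kappa\left(\frac{\chi_j\operatorname{sgn}r_j}{w_j}+\frac{\chi_n\operatorname{sgn}r_n}{w_n}\right)=0.$$

The bracket can be made nonzero. In (P2), take $n$ stubborn. In (P3), take $r_j,r_n$ of the same sign if there are at least three in-neighbors; if there are only two, their weights differ by Assumption 2(ii). Hence $\kappa=0$.

The ratios $\alpha_j/w_j$ now share a common value. It is zero in (P2) because $R_n=0$ for stubborn $n$, and in (P3) because $\sum_j\alpha_j=0$. So the basis vector vanishes, a contradiction. ∎
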